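# Competition Between Any Number of Charging Stations: Exact Conditions for Equilibrium Uniqueness and Pareto Dominance under Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuai, Maillé and Pelov showed that the pricing game between a regulation-providing and a fixed-power charging station has a unique, or a unique Pareto-dominant, Nash equilibrium when user types are exponential. We consider any number of stations with distinct qualities and net costs of either sign. Types may follow any law with a finite mean and a continuous positive density on an interval of $[0,\infty)$. Call a pure equilibrium *normal* if stations without clients post their cost.

We prove that every market whose costs are convex in quality has exactly one normal equilibrium if and only if the virtual value is strictly increasing and the virtual cost is nondecreasing (strictly so, if the density does not vanish at the top of its support). Under this condition, the normal equilibrium is Pareto-dominant when there are two stations. It is so in all convex-cost markets if and only if the hazard rate is nondecreasing (and the distribution function is log-concave, if the density does not vanish at the top). Convexity is automatic for two stations and cannot be dropped for three.

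## I. Introduction

An electric vehicle (EV) usually stays plugged in for longer than it needs to recharge. A charging station can sell this slack to the grid as frequency regulation, at the price of slower and less predictable charging. Stations then differ in both quality and cost, and any prediction of prices or regulation volumes requires their pricing game to have a well-defined outcome.

The closest work is that of Shuai, Maillé and Pelov [1]. For two stations and exponential types, their Proposition III.3 gives a unique equilibrium or a unique Pareto-dominant one. Their game is a case of vertical differentiation with Mussa–Rosen preferences [2]. In that setting, Caplin and Nalebuff [3] obtain existence for any number of firms when $f^{-1/2}$ is convex, where $f$ is the type density. Their uniqueness results require a log-concave density. Bos and Marini [4] record uniqueness for $n$ firms with uniform types in a covered market, and Benassi, Chirco and Colombo [5] prove existence in the two-stage duopoly for a class containing the log-concave laws. Log-concavity also underlies the recent uniqueness result of Ho [6] for independent valuations. Cumbul and Virág [7] show, for linear demand, that an inactive firm can create a continuum of equilibria.

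This paper replaces these sufficient conditions on the type distribution by necessary and sufficient ones, for both parts of the result of [1] and for any number of stations with convex costs. We do not assume that every user charges or that every station has clients. The condition for uniqueness is a form of the two-sided regularity of Myerson and Satterthwaite [8]. It holds for every finite-mean density with $f^{-1/2}$ convex, so it extends uniqueness to the class for which [3] gives existence. It also allows densities with arbitrarily many modes. For arbitrary costs, the same condition makes a normal equilibrium unique whenever its active stations are consecutive in quality.

Arguments based on supermodularity do not apply here, because with heavy tails a best response can decrease in a rival's price. We instead split the clients of each station at a *pivot*, which separates its competition with lower qualities from its competition with higher ones. Between two equilibria, a station's pivot and margin move in the same direction. The direction may reverse from one station to the next, but the agreement propagates.

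Section II gives the model and Section III the equilibrium results. Section IV compares competition with monopoly, and Section V concludes. Proofs are in the appendices.

## II. Model description

### A. Stations and regulation incentives

A *market* consists of $n\ge1$ stations with qualities $0<q_1<\dots<q_n$ and costs $c_i\in\mathbb R$ per EV, net of regulation rewards. Station $i$ posts a price $p_i\in\mathbb R$ per EV. Not charging is option $0$, with $q_0=c_0=p_0=0$. For $2\le k\le n$ put
$$\Delta_k=q_k-q_{k-1},\qquad \kappa_k=(c_k-c_{k-1})/\Delta_k .$$
Costs are *convex* if $\kappa_2\le\dots\le\kappa_n$. This imposes nothing when $n\le2$.

The game of [1] has $n=2$ and, in the notation of that paper,
$$q=(P_A,P_d),\qquad c=C_B(-E_r,t),\qquad p=C_B(T_r,T_s).$$
Here $P_d$ is the full charging power, $P_A$ the mean power under regulation less a penalty for variability, $C_B$ the energy demand, $t$ the wholesale price, and $E_r$ the net payment per kWh received from the grid.

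### B. User preferences

A user of type $\theta$ chooses an option that attains $U(\theta)=\max_{0\le j\le n}(\theta q_j-p_j)$. **Throughout**, the law $F$ of $\theta$ has a finite mean and a density $f$ that is continuous and positive on $(\lambda,\omega)$ and zero elsewhere, with $0\le\lambda<\omega\le\infty$. We write $\Theta$ for the closed support and $\bar F=1-F$.

At price $s$, station $i$ attracts the types between
$$a_i(s)=\max_{j<i}\frac{s-p_j}{q_i-q_j}\quad\text{and}\quad b_i(s)=\min_{j>i}\frac{p_j-s}{q_j-q_i},\tag{1}$$
where $b_n=\infty$. Its market share is $\alpha_i=(F(b_i)-F(a_i))^+$.

**Definition II.1.** In the *pricing game*, stations choose prices simultaneously and receive $R_i=(p_i-c_i)\alpha_i$. "Equilibrium" means pure Nash equilibrium. A station is *active* if $\alpha_i>0$, and *idle* otherwise. An equilibrium

- is *normal* if every idle station posts its cost;
- has a *gap* if an idle station lies between two active ones;
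- is *Pareto-dominant* if every station earns at least as much in it as in any other equilibrium.

Prices below cost are weakly dominated. An idle station's price above cost can be lowered to cost without changing the outcome (Appendix B). Normal equilibria therefore describe all equilibrium outcomes in which no station prices below cost.

The *virtual value* and the *virtual cost* are
$$\varphi(\theta)=\theta-\frac{\bar F(\theta)}{f(\theta)},\qquad \psi(\theta)=\theta+\frac{F(\theta)}{f(\theta)}.\tag{2}$$
Call $F$ *weakly regular* if both are nondecreasing. In that case $f$ has finite limits at both ends of the support, written $f(\lambda)$ and $f(\omega)$, and $f(\omega)=0$ if $\omega=\infty$ (Lemma A.1).

**Definition II.2.** $F$ is *regular* if $\varphi$ is strictly increasing and $\psi$ is nondecreasing, with $\psi$ strictly increasing when $f(\omega)>0$. It is *strongly regular* if, in addition, $\bar F/f$ is nonincreasing and, when $f(\omega)>0$, $F/f$ is nondecreasing.

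For locally Lipschitz $f$, we have $\varphi'=2-\bar F\,(1/f)'$ and $\psi'=2+F\,(1/f)'$ almost everywhere. This helps to check the following examples.

- Log-concave densities, including the exponential, are strongly regular, because $F$ and $\bar F$ are then log-concave [9].
- If $w=f^{-1/2}$ is convex, $F$ is regular. To see this, bound $w$ below by its tangent. Where $w'>0$ this gives $\bar F<1/(ww')$, strictly because the mean is finite. Where $w'<0$ it gives $F<1/(w|w'|)$. Hence $\varphi',\psi'>0$.
- If $1/f$ is Lipschitz with constant less than $2$, $F$ is regular, whatever the number of modes.
- The law $\bar F(\theta)=(1+\theta)^{-\beta}$ with $\beta>1$ is regular but not strongly regular.

## III. Analysis of the game

### A. Best-response prices

Fix the prices of the rivals of station $i$. Let $u(s)=F(a_i(s))$ and $v(s)=\bar F(b_i(s))$ be the masses it loses to lower and to higher options. Subscripts $-$ and $+$ denote left and right derivatives.

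**Proposition III.1.** *Let $F$ be weakly regular.*

*(a) $R_i$ is quasi-concave on $[c_i,\infty)$. A price with margin $m=p_i-c_i>0$ and share $\alpha_i>0$ is a best response if and only if, at that price,*
$$m(u'_-+v'_-)\le\alpha_i\le m(u'_++v'_+).\tag{3}$$

*(b) If $\varphi$ is strictly increasing, at most one best response has positive revenue and $v=0$.*

The next result splits a station's problem into two one-sided problems.

**Proposition III.2.** *Let $F$ be weakly regular, and let $p_i$ be a best response with positive revenue and margin $m$. There is a number $y$, called a pivot, such that at $p_i$*
$$mu'_-\le y-u\le mu'_+,\qquad mv'_-\le 1-v-y\le mv'_+ .\tag{4}$$
*Moreover, $p_i$ maximizes on $[c_i,\infty)$ each of*
$$H^-(s)=(s-c_i)(y-u(s)),\qquad H^+(s)=(s-c_i)(1-v(s)-y).\tag{5}$$

Both propositions are proved in Appendix A.

### B. Nash equilibrium

The next two propositions are the main results.

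**Proposition III.3 (uniqueness).**

*(a) If $F$ is regular, every market has a normal equilibrium. A normal equilibrium without a gap is the only normal equilibrium. If all its stations are active, it is the only equilibrium.*

*(b) Every market with convex costs has exactly one normal equilibrium if and only if $F$ is regular. If $F$ is not regular, this fails in a market with at most three stations.*

Appendix B proves (a) and sufficiency in (b). Appendix C proves necessity.

Other equilibria arise when idle stations post prices below cost. In [1] such equilibria are discarded by Pareto dominance. That argument has a narrower range of validity than uniqueness.

**Proposition III.4 (Pareto dominance).** *Let $F$ be regular.*

*(a) If $n\le2$, or if $F$ is strongly regular and costs are convex, the normal equilibrium is Pareto-dominant. Any other Pareto-dominant equilibrium differs from it only in the prices of idle stations.*

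*(b) If $F$ is not strongly regular, there is a four-station market with convex costs whose normal equilibrium is not Pareto-dominant.*

The proof is in Appendix D.

*1) The role of convex costs.* Convexity cannot be dropped for any regular $F$. The obstruction is the joint limit pricing identified in [7]. Fix $\theta_0\in(\lambda,\omega)$ and take
$$q=(1,2,3),\qquad c=\Big(-\theta_0-\frac{3F(\theta_0)}{2f(\theta_0)},\ 0,\ \theta_0-\frac{3\bar F(\theta_0)}{2f(\theta_0)}\Big).$$
At $p=(-\theta,0,\theta)$, station 2 is idle and cannot make a profit. With $m_i=p_i-c_i$, condition (3) for stations 1 and 3 reads
$$\tfrac12m_1f(\theta)\le F(\theta)\le m_1f(\theta),\qquad \tfrac12m_3f(\theta)\le\bar F(\theta)\le m_3f(\theta).$$
These inequalities are strict at $\theta_0$, so every nearby $\theta$ gives a normal equilibrium. Along this family $R_1$ increases and $R_3$ decreases.

*2) The two-station game.* Let $F$ be regular on $[0,\infty)$ and let $c_2>0$. If the regulation station is idle in the normal equilibrium, then $p_2=q_2\theta$ with $0<\theta\le c_1/q_1$. Condition (3) gives $\varphi(\theta)\le c_2/q_2$, with equality if $\theta<c_1/q_1$. Hence $\theta=\min\{c_1/q_1,\varphi^{-1}(c_2/q_2)\}$. For the exponential law with mean $\bar\theta$, this is
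$$T_s=\min\{-E_rP_d/P_A,\ t+P_d\bar\theta/C_B\}.$$
The first case of [1, Proposition III.3] lists only the first entry. The second is needed when $-E_r$ is large.

## IV. Comparison with the monopolistic case

Suppose that one owner sets all prices to maximize $\sum_iR_i$. The gain that users draw from competition, observed numerically in [1], holds user by user.

**Proposition IV.1.** *Let $F$ be regular and costs arbitrary. In any equilibrium, almost every user obtains at least the quality she obtains under monopoly, and every user obtains at least the same utility. No active station posts more than its monopoly price.*

The proof is in Appendix E. The amount of regulation need not increase. With two stations, if the monopolist serves everyone, the proposition shows that the regulation station's share is no larger under competition.

## V. Conclusion and perspective

Over all markets with convex costs, regularity is exactly the condition for a unique normal equilibrium, and strong regularity is exactly the further condition for its Pareto dominance. The results concern pure strategies and fixed qualities, and the necessity proofs use costs of either sign. Mixed equilibria, the choice of the default charging power, and the full description of equilibria with gaps are left for further work.

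## Appendix A. Best responses

**Lemma A.1.** *If $F$ is weakly regular, then $F/\bar F$ is convex on $(-\infty,\omega)$ and $\bar F/F$ is convex on $(\lambda,\infty)$. The first is strictly convex on $(\lambda,\omega)$ if $\varphi$ is strictly increasing. The limits $f(\lambda)$ and $f(\omega)$ exist and are finite, and $f(\omega)=0$ if $\omega=\infty$.*

*Proof.* Fix $x\in(\lambda,\omega)$. The function $(\theta-\varphi(x))\bar F(\theta)$ has derivative $f(\theta)(\varphi(x)-\varphi(\theta))$, so it is maximal at $x$. Rearranging gives
$$\frac1{\bar F(\theta)}\ge\frac1{\bar F(x)}+(\theta-x)\frac{f(x)}{\bar F(x)^2}.$$
Thus $1/\bar F$ lies above its tangents on $(\lambda,\omega)$, strictly for $\theta\ne x$ if $\varphi$ is strictly increasing. The same argument with $(\psi(x)-\theta)F(\theta)$ shows that $1/F$ is convex. Since $1/\bar F$ increases and $1/F$ decreases, extending them by $1$ preserves convexity.

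It follows that $f/\bar F^2$ is nondecreasing and $f/F^2$ is nonincreasing, which gives the two finite limits. Integrability gives $f(\infty)=0$. ∎

**Proof of Proposition III.1.** As in [3], we show that the reciprocal of demand is convex. On the open interval $J=\{s:\alpha_i(s)>0\}$ put $X=u/(1-u)$ and $Y=v/(1-v)$. The function $a_i$ is convex and increasing, and $b_i$ is concave and decreasing (for $i=n$, $Y=0$). By Lemma A.1, $X$ and $Y$ are nonnegative, nondecreasing and convex. In particular $0\le u'_-\le u'_+$ and $0\le v'_-\le v'_+$.

On $J$ we have $XY<1$ and
$$\frac1{\alpha_i}=\frac1{1-u-v}=(1+X)(1+Y)\sum_{k\ge0}(XY)^k .$$
Sums and products of nonnegative nondecreasing convex functions are convex. So for each $\rho>0$ the function $G_\rho(s)=s-c_i-\rho/\alpha_i(s)$ is concave on $J$. Since $\{R_i\ge\rho\}=\{G_\rho\ge0\}$, the revenue is quasi-concave on $[c_i,\infty)$.

Condition (3) is the first-order condition, so it is necessary. Suppose it holds and let $\rho=R_i(p_i)$. Then $G_\rho(p_i)=0$, and at $p_i$ the left derivative of $G_\rho$ is nonnegative and the right derivative is nonpositive. Hence $G_\rho\le0$ on $J$, which proves (a).

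For (b), suppose two best responses have revenue $\rho>0$ and $v=0$. Between them $G_\rho=0$ and $Y=0$, so $X$ is affine and strictly increasing there. But $X$ is strictly convex wherever it is positive, a contradiction. ∎

**Proof of Proposition III.2.** By (3), $\alpha_i=m(\sigma+\sigma')$ for some $\sigma\in[u'_-,u'_+]$ and $\sigma'\in[v'_-,v'_+]$. The number $y=u+m\sigma=1-v-m\sigma'$ satisfies (4).

If $y>u(p_i)$, repeat the proof of sufficiency above with $v$ replaced by the constant $1-y$. This shows that $p_i$ maximizes $H^-$. If $y=u(p_i)$, then $u'_-=0$, so $a_i(p_i)\le\lambda$ and $y=0$. In that case $H^-\le0=H^-(p_i)$. The argument for $H^+$ is the same, with $u$ replaced by the constant $y$ and with $y=1$ as the degenerate case. ∎

## Appendix B. Existence and uniqueness

### 1) Preliminaries and existence

The following three facts do not use regularity.

*Entry.* In every equilibrium,
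$$p_j>c_j\ \text{ if $j$ is active},\qquad \theta q_j-c_j\le U(\theta)\ \text{ on $\Theta$ if $j$ is idle}.\tag{6}$$
An active station does not price below cost, and at cost it would gain from a small increase. If the second inequality failed, the idle station would gain by pricing slightly above cost.

*Normalization.* In an equilibrium, lower to cost every idle station's price that is above cost. By (6), $U$ is unchanged on $\Theta$, and so are all shares and revenues. No profitable deviation is created, because shares are nondecreasing in rivals' prices. The result is again an equilibrium.

*Price bound.* Fix the qualities, let the costs range over a bounded set, and consider profiles with $p\ge c$. If $\omega<\infty$, prices above $q_n\omega$ attract nobody. If $\omega=\infty$, station $n$ earns at least a fixed positive amount at price $c_n+1$. At a price $s\ge c_n$ it earns at most $(s-c_n)\bar F(s/q_n)$, which tends to $0$ because the mean is finite. Any other station attracts nobody at prices $s\ge p_n$. Hence, for one sufficiently large $M$, all normal equilibria lie in $\prod_i[c_i,M]$, and every equilibrium of the game restricted to this box is an equilibrium of the full game.

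A game with compact interval strategy sets and continuous payoffs, each quasi-concave in the player's own strategy, has a pure equilibrium (Debreu–Glicksberg–Fan; see [10]). For regular $F$, Proposition III.1 and normalization therefore give a normal equilibrium. We assume $F$ regular in the rest of this appendix.

### 2) Thresholds, margins and pivots

Given an equilibrium, define $\theta_k\in[\lambda,\omega]$ for $1\le k\le n+1$ by letting $F(\theta_k)$ be the total share of options $0,\dots,k-1$. Station $k$ serves $(\theta_k,\theta_{k+1})$. For $k\le n$, $\theta_k$ is finite, because station $n$ is active when $\omega=\infty$. Put
$$\mu_k=\theta_kq_k-U(\theta_k)-c_k .$$
If $k$ is active, then $\mu_k=p_k-c_k>0$, and we let $y_k$ be a pivot. If $k$ is idle, then $\mu_k\le0$ by (6), and we let $y_k=F(\theta_k)$.

We need the slopes in (1) for an active station $k$. If $a_k(p_k)<\lambda$, then $u'_\pm=0$. Otherwise $a_k(p_k)=\theta_k$, and the one-sided slopes of $a_k$ have the form $1/(q_k-q_j)$, where $j<k$ is tied with $k$ at $\theta_k$. The right slope uses the nearest such $j$. The left slope uses the farthest, which is the option chosen just below $\theta_k$ when $\theta_k>\lambda$. The same description applies to $-b_k$ and the options above $k$.

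For $2\le k\le n$, abbreviate
$$\theta=\theta_k,\quad y=y_{k-1},\quad z=y_k,\quad g=\mu_{k-1}/\Delta_k,\quad h=\mu_k/\Delta_k .$$
The definitions and (4) give
$$\theta+g-h=\kappa_k,\tag{7}$$
$$0\le F(\theta)-y\le g^+f(\theta),\qquad 0\le z-F(\theta)\le h^+f(\theta).\tag{8}$$
If $g,h>0$, then $\theta\in(\lambda,\omega)$ and both upper bounds are equalities. We then say that (8) is *tight*. We also have
$$y_r=1\quad\text{if $f(\omega)=0$ and no station above $r$ is active.}\tag{9}$$
For $r<n$ this follows from (8). For $r=n$ it follows from (4), or from the definition of $y_n$ if $n$ is idle.

For $y\in[0,1]$, define
$$V_y(\theta)=\theta+\frac{F(\theta)-y}{f(\theta)}=y\varphi(\theta)+(1-y)\psi(\theta)$$
wherever $f>0$ on $\Theta$, endpoints included. It is strictly decreasing in $y$ and nondecreasing in $\theta$. It is strictly increasing in $\theta$ if $y>0$ or if $\psi$ is strictly increasing.

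Now let $p$ and $\tilde p$ be two equilibria of the same market, and write $\delta y_k=\tilde y_k-y_k$ and $\delta\mu_k=\tilde\mu_k-\mu_k$. Adding the two optimality inequalities for (5) gives the following rule.

**(RP)** Let $k$ be active in both equilibria. If its function $u$ is the same against both profiles at the prices $p_k$ and $\tilde p_k$, then $\delta y_k\,\delta\mu_k\ge0$. If this holds for $v$, then $\delta y_k\,\delta\mu_k\le0$.

### 3) Propagation

**Lemma B.1.** *Suppose that each of the stations $k-1$ and $k$ is active in at least one of $p,\tilde p$, and that $\delta y_{k-1}\,\delta\mu_{k-1}\ge0$. Then one of the following holds:*

1. *$\delta y_{k-1}=\delta\mu_{k-1}=\delta y_k=\delta\mu_k=0$.*
2. *$\delta y_k\ne0$ and $\delta y_k\,\delta\mu_k\ge0$, with strict inequality if $\psi$ is strictly increasing.*

*Proof.* Exchanging the equilibria if necessary, assume $\tilde y\ge y$ and $\tilde g\ge g$. Then $\tilde g>0$.

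*Case $\tilde\theta\ge\theta$.* By (7), $\tilde h-h=(\tilde\theta-\theta)+(\tilde g-g)\ge0$. So $\tilde h>0$, and (8) is tight for $\tilde p$. If $\tilde h=h$, then $\tilde\theta=\theta$ and $\tilde g=g$, (8) is tight for both profiles, and alternative 1 holds.

Suppose $\tilde h>h$. If $z=F(\theta)$, then $z\le F(\tilde\theta)<\tilde z$. Otherwise $z$, $h$ and $f(\theta)$ are positive, and
$$V_z(\tilde\theta)\ge V_z(\theta)\ge\theta-h=\kappa_k-g\ge\kappa_k-\tilde g=V_{\tilde z}(\tilde\theta).$$
The first or the last inequality is strict, so again $\tilde z>z$. Alternative 2 holds strictly.

*Case $\tilde\theta<\theta$.* Here $y\le\tilde y\le F(\tilde\theta)<F(\theta)$, so $g>0$ and $f(\theta)>0$. If $\tilde h\le0$, then $h>0$ and $\tilde z=F(\tilde\theta)<z$, so alternative 2 holds strictly.

If $\tilde h>0$, then (8) is tight for $\tilde p$, and
$$\kappa_k+\tilde h=V_{\tilde y}(\tilde\theta)\le V_y(\tilde\theta)\le V_y(\theta)\le\theta+g=\kappa_k+h .$$
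Thus $h\ge\tilde h>0$, with $h>\tilde h$ if $\psi$ is strictly increasing. Now (8) is tight for both profiles, so
$$\tilde gf(\tilde\theta)=F(\tilde\theta)-\tilde y<F(\theta)-y=gf(\theta)\le\tilde gf(\theta).$$
Hence $f(\tilde\theta)<f(\theta)$, and $\tilde z=F(\tilde\theta)+\tilde hf(\tilde\theta)<F(\theta)+hf(\theta)=z$. This is alternative 2. ∎

**Lemma B.2.** *Let $l$ and $r$ be the lowest and highest active stations in $p$. Suppose that, in both equilibria, idle stations outside $\{l,\dots,r\}$ post their cost. Then:*

- *$\delta y_l\,\delta\mu_l\ge0$, strictly if a station below $l$ is active in $\tilde p$;*
- *$\delta y_r\,\delta\mu_r\le0$, strictly if a station above $r$ is active in $\tilde p$.*

*Proof. Lower end.* First suppose that no station below $l$ is active in $\tilde p$. If $l$ is active in $\tilde p$, apply (RP). Otherwise $\delta\mu_l<0$. In that case either $\tilde\theta_l=\lambda$, or $\tilde U(\tilde\theta_l)=0$ and so $\tilde\theta_lq_l\le c_l<p_l\le\theta_lq_l$. Either way, $\tilde y_l=F(\tilde\theta_l)\le F(\theta_l)\le y_l$.

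Next suppose that some station below $l$ is active in $\tilde p$. Let $i$ be the highest one, and let $\tau$ be a type interior to its interval. Put $\theta=\theta_l=\max(\lambda,p_l/q_l)$ and $\tilde\theta=\tilde\theta_l$. Then
$$0\le\tilde U(\tau)<\tau q_i-c_i\le\max(0,\tau q_l-p_l).$$
The last inequality is (6) for types up to $\theta_{l+1}$, and it extends to larger types because $q_i<q_l$. So $\tau q_l-p_l>\tilde U(\tau)\ge0$. It follows that $l$ is active in $\tilde p$, that $\delta\mu_l>0$, and that $\theta\le\tau<\tilde\theta$.

For $i<j<l$, (6) gives $\tau q_j-c_j<\tau q_i-c_i$, and hence $\theta q_j-c_j<\theta q_i-c_i\le U(\theta)$. So no such $j$ is tied with $l$ at $\theta$ in $p$. Put $\Delta=q_l-q_i$, $h=\mu_l/\Delta$ and $\tilde h=\tilde\mu_l/\Delta$. From (4) and $\mu_i\le0<\tilde\mu_i$ we get
$$y_l-F(\theta)\le hf(\theta),\qquad \tilde y_l-F(\tilde\theta)\ge\tilde hf(\tilde\theta),\qquad \theta-h\ge\frac{c_l-c_i}\Delta>\tilde\theta-\tilde h .$$
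If $y_l=F(\theta)$, then $\delta y_l>0$. Otherwise $f(\theta)>0$ and
$$V_{y_l}(\tilde\theta)\ge V_{y_l}(\theta)\ge\theta-h>\tilde\theta-\tilde h\ge V_{\tilde y_l}(\tilde\theta),$$
so again $\delta y_l>0$.

*Upper end.* Suppose that no station above $r$ is active in $\tilde p$. If $r$ is active in $\tilde p$, apply (RP). Otherwise $\delta\mu_r<0$ and $\tilde y_r=1\ge y_r$.

In the remaining case, let $i$ be the lowest station above $r$ that is active in $\tilde p$, and let $\tau$ be one of its clients. Since $r<n$, we have $\omega<\infty$. Applying (6) to $p$ at $\omega$ gives $\tilde U(\tau)<\tau q_i-c_i\le\tau q_r-p_r$. So $r$ is active in $\tilde p$ and $\delta\mu_r>0$.

For $r<j<i$, we have $\tau q_j-c_j<\tau q_i-c_i$. The same inequality then holds at $\omega$, so $j$ is not tied with $r$ at $\omega$ in $p$. Put $\Delta=q_i-q_r$, $g=\mu_r/\Delta$, $\tilde g=\tilde\mu_r/\Delta$ and $\tilde\theta=\tilde\theta_{r+1}$. Then
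$$1-y_r\le gf(\omega),\qquad F(\tilde\theta)-\tilde y_r\ge\tilde gf(\tilde\theta),\qquad \omega+g\le\frac{c_i-c_r}{\Delta}<\tilde\theta+\tilde g .$$
Either $y_r=1$, or $f(\omega)>0$ and $V_{y_r}(\tilde\theta)\le V_{y_r}(\omega)\le\omega+g<V_{\tilde y_r}(\tilde\theta)$. Both give $\delta y_r<0$. ∎

### 4) Proof of Proposition III.3(a) and of sufficiency in (b)

Let $p$ be a normal equilibrium without a gap, and let $\tilde p$ be normal. If no station is active in $p$, then (6) gives $\theta q_j\le c_j$ on $\Theta$ for all $j$. No station can then be active in any equilibrium, so $\tilde p=p$.

Otherwise the active stations of $p$ are $l,\dots,r$. Lemmas B.2 and B.1 give $\delta y_k\,\delta\mu_k\ge0$ successively for $k=l,\dots,r$. By Lemma B.2, $\delta y_r\,\delta\mu_r=0$ and no station above $r$ is active in $\tilde p$.

Suppose $l<r$. Alternative 2 of Lemma B.1 is impossible at $k=r$: if $f(\omega)=0$ then $\delta y_r=0$ by (9), and otherwise $\psi$ is strictly increasing. So alternative 1 holds at $r$. Then $\delta y_{r-1}=0$, and by descending induction alternative 1 holds at every step. Thus stations $l,\dots,r$ are active in $\tilde p$ at the same prices. By Lemma B.2 no lower station is active in $\tilde p$, so $\tilde p=p$.

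Suppose $l=r$. By Lemma B.2 all other stations are idle, and so post their cost, in both equilibria. Station $r$ therefore earns the same positive revenue in both, with $v=0$. Proposition III.1(b) gives $\tilde p_r=p_r$.

Normality was used only for stations outside $\{l,\dots,r\}$. If all stations are active in $p$, the argument therefore applies to every equilibrium $\tilde p$. This proves (a).

Finally, with convex costs no equilibrium has a gap. Let $i<j$ be successive active stations with common threshold $\theta$. The quantity $\theta q_k-U(\theta)-c_k$ is concave as a function of $q_k$, and it is positive at $k=i$ and $k=j$. It would then be positive at any idle station between them, contradicting (6). Sufficiency in (b) now follows from (a). ∎

## Appendix C. Necessity of regularity

Assume that every convex-cost market with $n\le3$ has exactly one normal equilibrium. For $n\le2$ and fixed qualities, the shares in this equilibrium are continuous in the costs. Indeed, along a convergent sequence of costs the equilibrium prices are bounded. Every limit point is an equilibrium with $p\ge c$, and normalization preserves its shares.

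*Step 1: $\varphi$ is strictly increasing.* Take $n=1$, $q_1=1$ and cost $c$. The share $\alpha$ tends to $0$ as $c\to\infty$. Comparison with the price $\lambda$ gives $-c(1-\alpha)\le p_1\alpha-\lambda\le\mathbb E\theta$, so $\alpha\to1$ as $c\to-\infty$.

Hence every $x\in(\lambda,\omega)$ is the equilibrium price for some $c$, and the first-order condition gives $c=\varphi(x)$. For $x<x'$, adding the two optimality inequalities gives
$$(\varphi(x')-\varphi(x))(\bar F(x)-\bar F(x'))\ge0.$$
Uniqueness excludes $\varphi(x)=\varphi(x')$.

*Step 2: $\psi$ is nondecreasing.* Fix $\lambda<x<x'<x''<\omega$. Take $q=(1,2)$ and
$$c_2<\min\{2\varphi(x),\ \varphi(x)+x-x'\}.$$
Let $c_1$ vary. The threshold $\tau=\theta_2$ depends continuously on it.

We claim that $\tau\ge x$ forces station 1 to be active with $p_1<0$. If $\tau=\omega$, then (6) gives $U(\omega)\ge2\omega-c_2>0$. So station 1 serves the top types, and $p_1\le c_2-\omega<0$. If $x\le\tau<\omega$ and station 1 were idle, then $p_2=2\tau$. The first-order condition for a price cut would give $\varphi(\tau)\le c_2/2<\varphi(x)$, which is impossible. So both stations are active, and the first-order condition of station 2 gives
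$$p_1=p_2-\tau=c_2-\varphi(\tau)<x-x'.\tag{10}$$
This proves the claim. In particular, $\tau<x$ when $c_1=0$.

If $c_1<0$ and $\tau\le x'$, then $p_2\le2x'$ and $R_1\le(2x'-c_1)F(x')$. The price $s=\min(0,c_2-x'')$ would earn at least $(s-c_1)F(x'')$, which is larger when $c_1$ is negative enough. For such $c_1$, therefore, $\tau>x'$.

By continuity, each of $x$ and $x'$ equals $\tau$ for some $c_1$. In that equilibrium, (10) shows that station 1 can move the threshold to any $\xi\in[x,x']$ with a negative price, earning $(p_2-c_1-\xi)F(\xi)$. Its first-order condition gives $p_2-c_1=\psi(\tau)$. Adding the optimality inequalities for $\tau=x$ and $\tau=x'$ gives
$$(\psi(x')-\psi(x))(F(x')-F(x))\ge0.$$

*Step 3: strictness when $f(\omega)>0$.* Now $F$ is weakly regular and $\omega<\infty$. Suppose that $\psi$ equals a constant $w$ on some $[x,x']\subset(\lambda,\omega)$ with $x<x'$. Take
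$$q=(1,2,2+\varepsilon),\qquad c=(-w,-m,\varepsilon\omega),\qquad p=(-\theta,0,\varepsilon\omega),\quad\theta\in[x,x'].$$
Station 3 is idle at cost. Station 1 satisfies (3), because its margin is $F(\theta)/f(\theta)$. For station 2, (3) reads
$$mf(\theta)\le\bar F(\theta)\le m\big(f(\theta)+f(\omega)/\varepsilon\big).$$
This holds on $[x,x']$ if we choose first $m>0$ and then $\varepsilon>0$ small. For small $\varepsilon$ we also have $\kappa_2=w-m\le\omega+m/\varepsilon=\kappa_3$. This convex-cost market has a continuum of normal equilibria, a contradiction. ∎

## Appendix D. Pareto dominance

### 1) Proof of Proposition III.4(a)

Let $p$ be the normal equilibrium and $\tilde p$ any equilibrium. After normalization, $\tilde p_j\le c_j\le p_j$ for every $j$ idle in $\tilde p$. We show that $\tilde p\le p$ by examining the largest price difference, as in dominant-diagonal arguments [10].

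Suppose that $\max_j(\tilde p_j-p_j)>0$, and let $k$ attain the maximum. Then $k$ is active in $\tilde p$. By (1), its interval in $p$ contains its interval in $\tilde p$. So it is active in both, and
$$\delta\mu_k>0,\qquad\theta_k\le\tilde\theta_k,\qquad\theta_{k+1}\ge\tilde\theta_{k+1}.$$
Since $\tilde p$ has no gap, one of (i), (ii) below applies, and so does one of (iii), (iv).

(i) *No station below $k$ is active in $\tilde p$.* For $1\le j<k$ and $\theta\in\Theta$,
$$\theta q_j-p_j\le\theta q_j-\tilde p_j\le\max(0,\theta q_k-\tilde p_k).$$
So $u(s)=F(s/q_k)$ against both profiles for all $s\le\tilde p_k$. By (RP), $\delta y_k\ge0$.

(ii) *Station $k-1$ is active in $\tilde p$.* If $\bar F/f$ is nonincreasing, then $\delta y_k>0$. Indeed,
$$\frac{y_k-F}{f}=\frac{\bar F}{f}\Big(1-\frac{1-y_k}{\bar F}\Big)$$
is nonincreasing where $F\le y_k$. If $y_k\ge\tilde y_k$, then (8), which is tight for $\tilde p$, would give
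$$\frac{\mu_k}{\Delta_k}\ge\frac{y_k-F(\theta_k)}{f(\theta_k)}\ge\frac{y_k-F(\tilde\theta_k)}{f(\tilde\theta_k)}\ge\frac{\tilde\mu_k}{\Delta_k},$$
contradicting $\delta\mu_k>0$.

(iii) *No station above $k$ is active in $\tilde p$.* Then $v(s)=0$ against both profiles for all $s\le\tilde p_k$. By (RP), $\delta y_k\le0$.

(iv) *Station $k+1$ is active in $\tilde p$.* If $F/f$ is nondecreasing, then $\delta y_k<0$. Indeed, $(F-y_k)/f=(F/f)(1-y_k/F)$ is nondecreasing where $F\ge y_k$. If $y_k\le\tilde y_k$, comparing its values at $\theta_{k+1}$ and $\tilde\theta_{k+1}$ through (8) would give $\mu_k\ge\tilde\mu_k$.

Suppose first that $k$ is the only active station in $\tilde p$. By (i) and (iii), its revenue function for $s\le\tilde p_k$ is the same against both profiles. So $p_k$ and $\tilde p_k$ are both best responses to $\tilde p$, with positive revenue and $v=0$. This contradicts Proposition III.1(b). The case $n\le2$ is now settled, because an equilibrium with all stations active is normal and so equals $p$.

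Suppose next that $F$ is strongly regular and that (ii) or (iv) applies. If $f(\omega)>0$, we obtain both $\delta y_k\ge0$ and $\delta y_k\le0$, with one inequality strict. This is impossible.

If $f(\omega)=0$, let $r$ be the highest station active in either equilibrium. By (9), $\delta y_r=0$. If $r=k$, then (iv) does not apply, so (ii) does, giving $\delta y_r>0$. If $r>k$, all of $k,\dots,r$ are active in one of the equilibria. Starting from $\delta y_k\ge0$ and $\delta\mu_k>0$, Lemma B.1 gives alternative 2 at every step, so $\delta y_r\ne0$. Both cases are contradictory.

Hence $\tilde p\le p$. A station $k$ active in $\tilde p$ can post $\tilde p_k$ against $p$ and obtain at least its share in $\tilde p$. So $R_k(p)\ge R_k(\tilde p)$, and $p$ is Pareto-dominant.

If $\tilde p$ is also Pareto-dominant, the revenues agree, and hence so do the active sets. If there are several active stations and $\tilde p_j<p_j$ for one of them, the deviation just described gives an active neighbour of $j$ a strictly larger share, a contradiction. If only $k$ is active, then $\tilde p_k$ is a best response to $p$ with $v=0$, so $\tilde p_k=p_k$. ∎

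### 2) Proof of Proposition III.4(b)

We build a market in which a below-cost price of the idle station 1 forces station 2 to cut its price. Station 3 then raises its price, which benefits station 4.

*Case 1: $\bar F/f$ is not nonincreasing.* Choose $\lambda<\theta_2<x<x'<\omega$ with $\bar F/f$ larger at $x'$ than at $x$. Choose $m>0$ such that $x'+m<\omega$ and
$$mf<F(x)-F(\theta_2)\quad\text{on }[x,x'].$$
By subdividing $[x,x']$, find $\theta_3<\tilde\theta_3$ in it with $\tilde\theta_3-\theta_3<m$ and with $\bar F/f$ larger at $\tilde\theta_3$.

For every $c\in(\lambda,\omega)$, the function $(\theta-c)\bar F(\theta)$ has an interior maximum, at which $\varphi=c$. So $\varphi(\theta)\to\omega$ as $\theta\to\omega$. We can therefore choose $\theta_4$ close to $\omega$ such that $\varphi(\theta_4)>x'+m$ and such that $W=(F(\theta_4)-F)/f$ is larger at $\tilde\theta_3$ than at $\theta_3$. Since $\theta-W(\theta)=V_{F(\theta_4)}(\theta)$ is strictly increasing,
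$$0<W(\tilde\theta_3)-W(\theta_3)<\tilde\theta_3-\theta_3 .$$

For $\varepsilon>0$ put
$$N(\xi,\xi')=\frac{F(\xi')-F(\xi)}{f(\xi)+\varepsilon f(\xi')},\qquad m_3=N(\theta_3,\theta_4),\qquad\kappa=\varphi(\theta_4)+\varepsilon m_3 .$$
By the intermediate value theorem, for small $\varepsilon$ there is $\tilde\theta_4$, tending to $\theta_4$ as $\varepsilon\to0$, such that
$$\varphi(\tilde\theta_4)+\varepsilon\tilde m_3=\kappa,\qquad\text{where }\tilde m_3=N(\tilde\theta_3,\tilde\theta_4).$$
As $\varepsilon\to0$, $\tilde m_3-m_3\to W(\tilde\theta_3)-W(\theta_3)$. Fix $\varepsilon$ so small that $\tilde\theta_4>x'$, $\tilde m_3>m_3$, and
$$\eta:=\tilde\theta_3-\theta_3-(\tilde m_3-m_3)\in(0,m).$$
Then $\tilde\theta_4<\theta_4$.

Let $q_3=q_2+1$ and $q_4=q_3+1/\varepsilon$, with $q_1<q_2$ to be chosen. Define two profiles and the costs as follows.

| $i$ | $p_i$ | $\tilde p_i$ | $c_i$ |
|---|---|---|---|
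| 1 | $q_1\theta_2$ | $q_1(\theta_2-\eta/q_2)$ | $p_1$ |
| 2 | $q_2\theta_2$ | $p_2-\eta$ | $p_2-m$ |
| 3 | $p_2+\theta_3$ | $\tilde p_2+\tilde\theta_3$ | $p_3-m_3$ |
| 4 | $p_3+\theta_4/\varepsilon$ | $\tilde p_3+\tilde\theta_4/\varepsilon$ | $c_3+\kappa/\varepsilon$ |

Both profiles are equilibria:

- Station 1 is idle at a price no higher than its cost, so it cannot make a profit.
- Station 3 has margins $m_3$ and $\tilde m_3$, which satisfy (3) by the definition of $N$.
- Station 4 has margin $\bar F/(\varepsilon f)$ evaluated at its threshold, which satisfies (3).
- Station 2 has margin $m'\in\{m,m-\eta\}$. With $\xi<\xi'$ its thresholds, (3) reads
$$m'\Big(\frac{f(\xi)}{q_2}+f(\xi')\Big)\le F(\xi')-F(\xi)\le m'\Big(\frac{f(\xi)}{q_2-q_1}+f(\xi')\Big).$$
For large $q_2$ we have $\xi>\lambda$, and the left inequality holds by the choice of $m$. The right inequality then holds for $q_1$ close to $q_2$.

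For $q_1$ close enough to $q_2$ the costs are convex, since $\kappa_2=\theta_2-m/(q_2-q_1)$ and $\kappa_3=\theta_3+m-m_3<x'+m<\kappa=\kappa_4$. So $p$ is the normal equilibrium. Station 4 earns $\bar F^2/(\varepsilon f)$ evaluated at its threshold, and this function is strictly decreasing by Lemma A.1. It therefore earns strictly more in $\tilde p$.

*Case 2: $f(\omega)>0$ and $F/f$ is not nondecreasing.* Let $F^*$ be the law of $\theta^*=\omega-\theta$. Its virtual value $\omega-\psi(\omega-\cdot)$ and virtual cost $\omega-\varphi(\omega-\cdot)$ are strictly increasing. It falls under Case 1, and $f^*(0)>0$.

Repeat the construction for $F^*$ with $\theta_2=0$, $q_2=1$, $p_1=p_2=-1$ and $\tilde p_1=\tilde p_2=-1-\eta$. The only change in the verification is that the term $f(\xi)/q_2$ disappears. Mark the resulting market with stars. Fix $Q>q_4^*$ and set
$$q_i=Q-q^*_{5-i},\qquad p_i=p^*_{5-i}-\omega q^*_{5-i},$$
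transforming $\tilde p$ and $c$ in the same way as $p$. Then
$$\theta q_i-p_i=\theta^*q^*_{5-i}-p^*_{5-i}+\theta Q .$$
Near both profiles, every user strictly prefers charging to option $0$ in both markets. Shares and margins therefore correspond locally, so (3) carries over, and the idle station still cannot make a profit. The cost slopes are the numbers $\omega-\kappa_j^*$ in reverse order, so the costs remain convex. Station 1 now earns strictly more in $\tilde p$ than in the normal equilibrium. ∎

## Appendix E. Comparison with monopoly

Let $q(\theta)$ and $c(\theta)$ be the quality and cost of the option chosen by type $\theta$. Since $U'=q$ almost everywhere, the standard integration by parts [2] writes total revenue as
$$\mathbb E[\varphi(\theta)q(\theta)-c(\theta)]-U(\lambda).$$
As $\varphi$ is strictly increasing, the maximizer of $\varphi(\theta)q_j-c_j$ over $0\le j\le n$ is unique for almost every $\theta$ and nondecreasing in $\theta$. It can therefore be implemented by prices with $U(\lambda)=0$. Every monopoly optimum thus uses this assignment and has $U^M(\lambda)=0$.

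Take an equilibrium, an option $i$ with positive share, and a type $\theta$ interior to its interval. We show by descending induction on $i$ that
$$c_j-c_i>(q_j-q_i)\varphi(\theta)\qquad\text{for all }j>i.\tag{11}$$
Let $\tau>\theta$ be the upper end of the interval, and let $i'$ be the next active station above $i$, if there is one.

- If $j<i'$, or if there is no $i'$, then (6) gives $c_j\ge p_i+(q_j-q_i)\tau$. Since $p_i\ge c_i$ and $\tau>\varphi(\theta)$, (11) follows.
- If $j=i'$, the left inequality in (3) gives $p_j-c_j\le(q_j-q_i)\bar F(\tau)/f(\tau)$. Since $p_j-p_i=(q_j-q_i)\tau$, we obtain $c_j-c_i\ge(q_j-q_i)\varphi(\tau)$, and $\varphi(\tau)>\varphi(\theta)$.
- If $j>i'$, add the inequality for the pair $(i,i')$ to the induction hypothesis for $(i',j)$, taken at a client of $i'$.

By (11), the monopolist assigns to almost every type an option no higher than its equilibrium choice. Integrating $U'=q$ and using $U(\lambda)\ge0$ gives $U\ge U^M$ on $\Theta$. Finally, if $\theta$ is a client of station $j$ in equilibrium, then
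$$\theta q_j-p_j=U(\theta)\ge U^M(\theta)\ge\theta q_j-p_j^M,$$
so $p_j\le p_j^M$. ∎
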